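# When does gradient estimation pay off on a curved decision boundary?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decision-based attack `CGBA` spends $Q$ queries on estimating the normal of the decision boundary before each search of $k$ queries, whereas `SurFree` searches in a random direction. Gesny, Giboulot and Furon argued that a suitable $Q$ always makes `CGBA` the better attack, for a flat boundary and few iterations compared with the dimension $D$. This paper gives the asymptotically exact comparison on smooth curved boundaries, for budgets proportional to $D$. We prove that both attacks follow the same diffusion, under every adaptive schedule with $Q=o(D/\ln^2D)$. Gradient estimation only changes the number of queries paid along this path. It can lower that price if and only if $\sin^2\theta>\pi/(2k)$, where $\theta$ is the angle between the perturbation and the normal. This yields the optimal schedule and shows that the earlier guarantee needs a further hypothesis, even on a hyperplane. Probes orthogonal to the perturbation restore the guarantee on curved boundaries, with the sharp condition $Q>2k/(2k-\pi)$. Finally, we remove the assumption of an exact search: one label query per iteration is as efficient as an exact search costing $k\approx3.02$.**

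***Index Terms*—Adversarial examples, black-box, diffusion limit**

## I. Introduction

A decision-based attack looks for a misclassified input close to a given image, and observes nothing but predicted labels. It must decide how many queries to devote to learning the orientation of the decision boundary. `SurFree` [2] devotes none, and searches along a circle drawn in a random plane. `CGBA` [3] searches along the same kind of circle, in the plane given by an estimate of the normal.

Gesny, Giboulot and Furon [1] compare the two attacks when the boundary is a hyperplane and an exact search costs $k\ge2$ queries. Their main result [1, Prop. 6] states that with

$$Q^*(k)=\left\lceil\frac{\pi k}{2k-\pi}\right\rceil$$

estimation queries per iteration, `CGBA` has the lower expected squared distortion at equal budget during the first $i\ll D$ iterations. The derivation relies on approximations of expectations. Curved boundaries and query schedules are examined by experiment.

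This paper replaces that statement by a necessary and sufficient condition, and lifts its three restrictions: the flat boundary, the short horizon and the exact search. The key fact is that, in high dimension, all these attacks discretize one stochastic differential equation and can be driven by the same Brownian motion (Prop. 2). Comparing them then amounts to comparing explicit prices along a common path. This gives:

- the exact criterion and the optimal schedule for `CGBA` (Prop. 3);
- a variant that improves on `SurFree` by a factor independent of the boundary (Prop. 4);
- the comparison when every label query of the search is counted (Prop. 5);
- exact formulas on a hyperplane, and counterexamples to [1, Prop. 6] as stated (Prop. 6).

Complete proofs follow the references.

## II. Related Work

### A. Watermarking and Adversarial Machine Learning Literature

Both strategies first appeared in watermarking. The blind Newton sensitivity attack [4] estimates the normal, while Earl's attack [5] does without it. In machine learning, the Boundary Attack [6] accepts or rejects random moves, and HopSkipJump [7] and GeoDA [8] estimate the normal by a signed sum of random probes. Sign-OPT [9] probes at a constant distance from the original image. Our two variants borrow the probe geometry of [9] and the accept-or-reject rule of [6].

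The papers [7], [8] contain convergence bounds for their own attacks on curved boundaries. Recent work on comparison oracles shows that a normal can be estimated to accuracy $\epsilon$ with $O(D\log(D/\epsilon))$ queries, and that $\Omega(D\log(1/\epsilon))$ are needed [10]. Bounds of this type cannot rank `SurFree` and `CGBA`, whose costs differ by constant factors. To our knowledge, [1] is the only theoretical comparison of the two.

### B. High-Dimensional Limits

The theory of evolution strategies describes the progress of a random search through the mean curvature of level sets [11]. Rigorous scaling limits are known for the random walk Metropolis algorithm [12], [13] and for stochastic gradient descent [14]. Reading a high-dimensional chain as a perturbed Euler scheme is the approach of [13]. Our random time steps are in the spirit of Skorokhod's embedding. The function optimized in Prop. 5, with its acceptance rate $0.234$, is that of Roberts, Gelman and Gilks [12]. What is new here is the common path of the attacks and the resulting query counts.

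## III. Problem Statement and Main Bricks

This section defines the class of boundaries, the search and the estimator.

### A. Problem statement

The original image is the origin of $\mathbb R^D$, $D\ge7$, and the pixel range is not enforced. The adversarial region is $\{F\ge0\}$, with $F(\mathbf 0)<0$. A query reveals whether a point is adversarial. The attacker starts from a boundary point $\mathbf x(0)$, and the unit of length is chosen so that $\|\mathbf x(0)\|=1$. We assume that $F$ is $C^3$ and that, in operator norm,

$$\|\nabla^jF(\mathbf x)\|\le L\qquad(j=1,2,3,\ \ \|\mathbf x\|\le2).\tag{1}$$

No convexity is assumed. For instance, $F$ may be a difference of two logits of a network of fixed depth, with bounded spectral norms and activations having three bounded derivatives. Then $L$ depends neither on $D$ nor on the widths.

To a point $\mathbf x$ we attach

$$d=\|\mathbf x\|,\quad \mathbf u=\frac{\mathbf x}{d},\quad \mathbf n=\frac{\nabla F}{\|\nabla F\|},\quad\cos\theta=\mathbf n^\top\mathbf u,\quad s=\sin^2\theta,$$

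$$\mathbf v^*=\frac{\mathbf n-\cos\theta\,\mathbf u}{\sin\theta},\qquad H=\frac{\operatorname{tr}\nabla^2F}{D\|\nabla F\|},\qquad\omega=\frac{2\cos\theta}{d}-H.\tag{2}$$

Up to $O(1/D)$, $H$ is the mean curvature of the level set. The set of *regular* points is

$$\mathcal R=\{\mathbf x:\ \|\mathbf x\|\le3/2,\ \ \min(d,\|\nabla F\|,\sin\theta,\omega)\ge1/L\}.$$

The bound on $\sin\theta$ means that the attack has not yet reached a stationary point. The bound on $\omega$ means that a typical search circle crosses the boundary again near $\mathbf x$. We assume $\mathbf x(0)\in\mathcal R$ and follow the attacks while their path remains in $\mathcal R$. The rest of the boundary need not be regular.

### B. SurFree

At the current point $\mathbf x$, `SurFree` draws a uniform unit vector $\mathbf v\perp\mathbf u$. In the plane of $\mathbf u$ and $\mathbf v$, the circle of diameter $[\mathbf 0,\mathbf x]$ is parametrized by the signed chord length $\lambda$:

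$$\mathbf y(\lambda)=\mathbf x+\lambda\sqrt{1-\lambda^2/d^2}\;\mathbf v-\frac{\lambda^2}{d}\,\mathbf u,\qquad\|\mathbf y(\lambda)\|^2=d^2-\lambda^2.\tag{3}$$

A search costing $k\ge1$ queries returns an adversarial point $\mathbf y(\lambda)$, which is the next iterate. Fix a small $\lambda_0>0$ and let $\eta=D^{-8}$. We require only the following property.

**(S)** If the adversarial parameters in $[-\lambda_0,\lambda_0]$ form an interval $[\lambda_-,\lambda_+]\subset(-\lambda_0,\lambda_0)$, then the returned $\lambda$ lies in this interval and $|\lambda|\ge\max(|\lambda_-|,|\lambda_+|)-\eta$.

The exact search of [1], charged a constant $k$, satisfies (S). So do two ordinary bisections, with $k=O(\log D)$ label queries. Our estimates are uniform in $k$ and cover both cases.

### C. Estimation of the normal vector

`CGBA` queries $\mathbf x+\sigma\mathbf z_q$ for $q=1,\dots,Q$, with independent $\mathbf z_q\sim\mathcal N(\mathbf 0,\mathbf I_D)$. We take $\sigma=D^{-4}$. It forms $\sum_q\pm\mathbf z_q$, with a plus sign for adversarial answers. Its direction $\mathbf v$ is the normalized projection of this sum onto $\mathbf u^\perp$.

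We call `CGBA⊥` the variant whose probes are standard Gaussian vectors of $\mathbf u^\perp$. In both attacks, $Q=0$ denotes a `SurFree` iteration. Put $b=2(Q-1)/\pi$ for $Q\ge1$, and $b=0$ for $Q=0$.

**Proposition 1.** *Suppose that $\sin\theta>0$ and that the answers are those of the tangent hyperplane, $\operatorname{sign}(\mathbf n^\top\mathbf z_q)$. Then*

$$\mathbf v=\frac{Y\mathbf v^*+\boldsymbol\xi}{\sqrt{Y^2+\|\boldsymbol\xi\|^2}},\tag{4}$$

*where $\boldsymbol\xi$ is standard Gaussian in $\{\mathbf u,\mathbf n\}^\perp$ and independent of $Y$. With $Z,Z_1,Z_2,\dots$ independent $\mathcal N(0,1)$ variables and $A=Q^{-1/2}\sum_{q\le Q}|Z_q|$, the law of $Y$ is as follows.*

| Attack | $Y$ | $m:=\mathbb E[Y^2]$ |
|---|---|---|
| `SurFree` | $Z$ | $1$ |
| `CGBA` | $A\sin\theta+Z\cos\theta$ | $1+bs$ |
| `CGBA⊥` | $A$ | $1+b$ |

*In all cases, $\|Y\|_{L^p}\le3\sqrt m\,\|Z\|_{L^p}$ for $p\ge1$.*

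The factor $s$ is absent from [1, Prop. 5]. It arises because the projection onto $\mathbf u^\perp$ discards a fraction $\cos^2\theta$ of the signal energy but almost none of the noise. We define the *price* of an iteration as

$$\gamma(Q,s)=\frac{Q+k}{m}.\tag{5}$$

## IV. Comparison of `SurFree` and `CGBA`

This section first identifies the path of the attacks and then compares their costs.

### A. About the common path

Let $\mathbf W$ be a standard Brownian motion in $\mathbb R^D$, and let $\mathbf X_0=\mathbf x(0)$ and

$$\mathrm d\mathbf X_t=\boldsymbol\beta(\mathbf X_t)\,\mathrm dt+\frac{\mathrm d\mathbf W_t}{\sqrt D},\qquad\boldsymbol\beta=-\frac{\mathbf u}{d}+\frac{\omega}{2\sin\theta}\,\mathbf v^*.\tag{6}$$

Let $T=\min(1,\inf\{t:\mathbf X_t\notin\mathcal R\})$. Write $s_t=s(\mathbf X_t)$ and

$$\tau(t)=\int_0^tw(\mathbf X_{t'})\,\mathrm dt',\qquad w=\frac{\omega^2}{4s}.\tag{7}$$

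These objects depend on the classifier and the starting point, but not on the attack.

A *schedule* chooses $Q(i)\in\{0,\dots,\bar Q\}$, where $\bar Q\ge1$, as an arbitrary function of the past of the run. It may be randomized and may even depend on $F$. Let $N(t)$ be the number of queries spent until the squared distortion of the iterate is at most $1-t$. Set

$$\varepsilon=\sqrt{\bar Q/D}\,\ln D.$$

**Proposition 2 (main result).** *Fix $L$, and fix $\lambda_0$ small enough in terms of $L$. For `CGBA` or `CGBA⊥` with any schedule, and in particular for `SurFree`, one can construct jointly with $\mathbf W$ a run $(\mathbf x(i))$, times $0=t_0\le t_1\le\cdots$ and a random variable $\mathcal E\in[0,1]$ such that*

$$\mathbb E[\mathcal E^2]\le C(L,\lambda_0)\,\varepsilon^2$$

*and, whenever $\mathcal E<1$, the following hold for all $t\le T$.*

*(a) There is an $i$ with $t_i\le t<t_{i+1}$, and*

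$$\|\mathbf x(i)-\mathbf X_t\|\le\mathcal E,\qquad\big|\,\|\mathbf x(i)\|^2-(1-t)\big|\le\mathcal E.$$

*(b) With $Q_t:=Q(i)$ on $[t_i,t_{i+1})$,*

$$\left|\frac{N(t)}{D}-\int_0^t\gamma(Q_{t'},s_{t'})\,\mathrm d\tau(t')\right|\le k\,\mathcal E.\tag{8}$$

The same $\mathbf W$ serves for all attacks and schedules. Part (a) therefore couples the adversarial images themselves, in Euclidean norm. For $Q=0$, part (b) shows that $D\tau(t)$ is essentially the number of iterations of `SurFree`.

The range $t\le T$ is as long as the boundary allows. Suppose that the minimum defining $\mathcal R$ is at least $2/L$ at all boundary points with $d_1\le\|\mathbf x\|\le1$. Then $\mathbb P(T>t)\to1$ as $D\to\infty$, for each fixed $t<1-d_1^2$. Indeed, apply (a) to `SurFree` with an exact search. If $T\le t$, it places the exit point $\mathbf X_T$ within $o(1)$ of such a boundary point, which is impossible.

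### B. About `CGBA`

From now on $D\to\infty$, with $L$ and $\lambda_0$ fixed, $k\ge2$ and $k\varepsilon\to0$. The classifier may vary arbitrarily with $D$. Every $o(D)$ is in probability and uniform in $t\le T$, and integrals run over $[0,t]$. Put

$$J(t)=\frac14\int_0^t\omega(\mathbf X_{t'})^2\,\mathrm dt'.$$

**Proposition 3.** *We have $N_{\texttt{SurFree}}(t)=kD\tau(t)+o(D)$, and the following hold.*

*(i) Exact criterion. For a constant schedule $Q\ge1$,*

$$N_{\texttt{SurFree}}(t)-N_{\texttt{CGBA}}(t)=D\int\left(k-\frac{Q+k}{1+\frac2\pi(Q-1)s}\right)\mathrm d\tau+o(D).\tag{9}$$

*The integrand is positive if and only if $Q(2ks-\pi)>2ks$.*

*(ii) Optimal schedule. Every schedule satisfies*

$$N_{\texttt{CGBA}}(t)\ge D\int\min\left(k,\frac{\pi}{2s}\right)\mathrm d\tau-o(D).\tag{10}$$

*If $k/\bar Q\to0$, this bound is attained by taking $Q(i)=\bar Q$ when $s(\mathbf x(i))>\pi/(2k)$, and $Q(i)=0$ otherwise.*

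*(iii) Bounded gain. No schedule saves more than $k^2J(t)D/(2\pi)+o(D)$ queries over `SurFree`. If $t>0$ and $\tau(t)\ge2kJ(t)/\pi$, the integral in (9) is negative for every $Q\ge1$.*

Thus the estimator of `CGBA` should be used heavily or not at all, and the switch occurs at an angle that does not depend on the curvature. For $Q\gg k$ the price is close to $\pi/(2s)$ whatever $Q$ is. This agrees with the weak influence of the schedule observed in [1].

The quantity $J$ is at most $\frac14\max\omega^2$ along the path, however small $\theta$ becomes. Hence `SurFree` overtakes every constant schedule on a long enough run.

The schedule in (ii) uses the angle $\theta$. The following variant needs no such knowledge.

**Proposition 4.** *For a constant schedule $Q\ge1$,*

$$N_{\texttt{CGBA}\perp}(t)=\frac{Q+k}{k\left(1+\frac2\pi(Q-1)\right)}\,N_{\texttt{SurFree}}(t)+o(D).\tag{11}$$

*The factor is smaller than $1$ if and only if $Q>2k/(2k-\pi)$. If $Q/k\to\infty$, then $N_{\texttt{CGBA}\perp}(t)=\frac\pi2D\tau(t)+o(D)$, which is at most the cost of any schedule of `CGBA`, up to $o(D)$.*

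This is the guarantee sought in [1], now on curved boundaries and along the whole regular path. The threshold is sharp, and is $2/\pi$ times that of [1] before rounding.

### C. About the search overhead

An exact search at constant cost is an idealization. If (S) is implemented by bisection, `SurFree` pays the unbounded price $k=\Theta(\log D)$. We now show that an attack without gradient estimation can pay a constant price in actual label queries.

Let $\Phi$ be the standard normal distribution function, and define

$$k_*=\min_{a>0}\frac{2}{a^2\Phi(-a/2)}\approx3.02,\qquad\text{attained at }a_*\approx2.38.\tag{12}$$

The attack `SurFree1` draws $\mathbf v$ like `SurFree`. It queries the single point $\mathbf y(\ell/\sqrt D)$ and moves there if this point is adversarial.

The parameter $\ell\in[1/\Lambda,\Lambda]$ is updated after each round of $K=\lceil D^{1/4}\rceil$ queries. If a fraction $f$ of the moves was accepted, let $\hat a\in[0,\infty]$ solve $2\Phi(-\hat a/2)=f$. Then replace $\ell$ by $\ell a_*/\hat a$, clipped to $[1/\Lambda,\Lambda]$.

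**Proposition 5.** *Fix $\Lambda$ large enough in terms of $L$. Then `SurFree1` satisfies Prop. 2(a) with $\mathcal E\to0$ in probability, and*

$$N_{\texttt{SurFree1}}(t)=k_*D\tau(t)+o(D).$$

Now run `CGBA` and `CGBA⊥` with bisections and $Q=\lceil\sqrt D\rceil$, so that every label query is counted. The three attacks follow the same path, at the asymptotic prices

$$\texttt{SurFree1}:\ k_*,\qquad\texttt{CGBA}:\ \frac{\pi}{2\sin^2\theta},\qquad\texttt{CGBA}\!\perp:\ \frac\pi2.$$

So `CGBA` is cheaper than `SurFree1` exactly where $\sin^2\theta>\pi/(2k_*)\approx0.52$, a critical angle of about $46^\circ$. `CGBA⊥` is cheaper than `SurFree1` everywhere, by the factor $2k_*/\pi\approx1.92$.

## V. Examples

This section evaluates the formulas. No experiment is reported.

### A. Hyperplanes

Here we use the model of [1], with an exact search and any initial angle $\theta(0)\in(0,\pi/2)$. If $d^\star$ is the minimal distortion, then $d(i)=d^\star/\cos\theta(i)$. Let $s_0=\sin^2\theta(0)$.

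**Proposition 6.** *For `CGBA` with constant $Q\ge0$, and for all $i$,*

$$\mathbb E\left[\frac1{\sin^2\theta(i)}\right]=\left(\frac1{s_0}+b\right)\left(1+\frac1{D-4}\right)^i-b.\tag{13}$$

*Fix $k$, $Q$, $s_0$ and $\alpha>0$, and let $D\to\infty$. After $\alpha D$ queries,*

$$\sin^2\theta\longrightarrow\frac{s_0}{(1+bs_0)\,e^{\alpha/(Q+k)}-bs_0}\quad\text{in probability}.\tag{14}$$

*For $Q\ge1$, the limits of $\mathbb E[d^2]$ compare as follows.*

- *If $Q(2ks_0-\pi)\le2ks_0$, `CGBA` is strictly worse than `SurFree` for every $\alpha>0$.*
- *Otherwise there is a finite $\alpha_*>0$ such that `CGBA` is strictly better for $\alpha<\alpha_*$ and strictly worse for $\alpha>\alpha_*$.*

When $s_0\le\pi/(2k)$, the first case applies to every $Q\ge1$. The inequality of [1, Prop. 6] then fails in high dimension, however small $\alpha$ is.

TABLE I: Thresholds as functions of the search overhead.

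| $k$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Angle below which no $Q$ helps `CGBA` | $62^\circ$ | $46^\circ$ | $34^\circ$ | $23^\circ$ | $16^\circ$ |
| $Q^*(k)$ of [1] | 8 | 4 | 3 | 2 | 2 |
| Least $Q$ for which `CGBA⊥` beats `SurFree` | 5 | 3 | 2 | 2 | 2 |

### B. Spheres

Let $F(\mathbf x)=\mathbf e^\top\mathbf x-d^\star-\frac\kappa2\|\mathbf x-d^\star\mathbf e\|^2$, with $\|\mathbf e\|=1$ and $\kappa>-1/d^\star$. On the boundary, $\|\nabla F\|=1$, $H=-\kappa$ and $d\cos\theta=d^\star-\frac\kappa2(d^2-d^{\star2})$. Therefore

$$s=\frac{(d^2-d^{\star2})\big((2+\kappa d^\star)^2-\kappa^2d^2\big)}{4d^2},\qquad\omega=\frac{d^\star(2+\kappa d^\star)}{d^2}.$$

Substituting $d^2=1-t$ turns the costs of Sec. IV into integrals of piecewise rational functions.

## VI. Conclusions

On a smooth boundary in high dimension, gradient estimation leaves the path of `SurFree` unchanged and alters only its price. With the probes of `CGBA`, the price can be lowered exactly where $\sin^2\theta>\pi/(2k)$. With orthogonal probes it can be lowered everywhere, down to $\pi/2$.

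These results concern the attacks defined above, on the regular part of their path. They are not lower bounds for arbitrary attacks. Nonsmooth classifiers, batches of order $D$ and estimators that reuse earlier probes are not covered.

## Proof of Proposition 1

For `SurFree`, normalize a standard Gaussian vector of $\mathbf u^\perp$.

For `CGBA`, the signs depend only on $Z_q=\mathbf n^\top\mathbf z_q$. The signed sum divided by $\sqrt Q$ is thus $A\mathbf n+\boldsymbol\zeta$, with $\boldsymbol\zeta$ standard Gaussian in $\mathbf n^\perp$ and independent of $A$. We have $\mathbf n^\top\mathbf v^*=\sin\theta$. The variable $\boldsymbol\zeta^\top\mathbf v^*$ has variance $\cos^2\theta$ and is independent of the projection $\boldsymbol\xi$ of $\boldsymbol\zeta$ onto $\{\mathbf u,\mathbf n\}^\perp$. This gives (4).

For `CGBA⊥`, the signs are those of $\mathbf v^{*\top}\mathbf z_q$. The same argument inside $\mathbf u^\perp$ gives $Y=A$.

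The values of $m$ follow from $\mathbb E[A^2]=1+b$. Finally, $\|A\|_{L^p}\le\sqrt Q\,\|Z\|_{L^p}$. We have $m\ge\max(1,2Qs/\pi)$ for `CGBA` and $m\ge2Q/\pi$ for `CGBA⊥`. The moment bound follows since $\sqrt{\pi/2}+1<3$. ∎

## Proof of Proposition 2

The positive constants $C,c$ and those in $O(\cdot)$ depend only on $L$ and $\lambda_0$. We may assume that $\varepsilon$ is smaller than such a constant, since otherwise $\mathcal E=1$ works. In particular $D$ is large. Iteration indices are written as subscripts, and dropped when clear.

**Step 0: preliminaries.** By (1), $\nabla F$ and $D^{-1}\operatorname{tr}\nabla^2F$ are bounded by $L$ and $L$-Lipschitz. Hence there is $r=r(L)>0$ with the following property. On the $3r$-neighborhood of $\mathcal R$, we have $\|\mathbf x\|\le2$ and $\min(d,\|\nabla F\|,\sin\theta,\omega)\ge1/(2L)$, and all quantities in (2), (6), (7) are bounded by $C$ and locally $C$-Lipschitz. On that neighborhood,

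$$c\le w\le C,\qquad\gamma\le\frac{\pi}{2s}+k\le Ck,\qquad|\partial_s\gamma|\le\frac{\gamma}{s}\le Ck.\tag{15}$$

Let $\mathcal R^+$ be the $r$-neighborhood of $\mathcal R$. Multiply $\boldsymbol\beta$ by a Lipschitz cutoff equal to $1$ on $\mathcal R^+$ and to $0$ outside the $2r$-neighborhood. The field becomes bounded and $C$-Lipschitz on $\mathbb R^D$. This defines $\mathbf X$ for all times without changing it on $[0,T]$.

For $h\in[1/D,1]$, Doob's inequality applied to $\exp(\|\mathbf W_t\|^2/(4h))$ gives

$$\mathbb P\Big(\sup_{t\le h}\|\mathbf W_t\|^2\ge4hD\Big)\le(\sqrt2/e)^D.$$

By a union bound over intervals of length $h$, except with probability $CDe^{-cD}$,

$$\|\mathbf X_t-\mathbf X_{t'}\|\le C\sqrt h\qquad(t,t'\le3,\ |t-t'|\le h).\tag{16}$$

**Step 1: the coupling.** Let $\mathcal F_i$ be generated by $\mathbf W$ up to time $t_i$, the run before iteration $i$, and $Q_i$. Draw $Y_i$ from its law in Prop. 1, using fresh randomness. With all coefficients evaluated at $\mathbf x_i$, set

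$$\hat\lambda_i=\frac{2\sin\theta}{\omega}\frac{Y_i}{\sqrt D},\qquad\delta_i=\hat\lambda_i^2,\qquad t_{i+1}=t_i+\delta_i,\qquad\boldsymbol\xi_i=\frac{\mathbf P_i\,\Delta\mathbf W_i}{\hat\lambda_i}.\tag{17}$$

Here $\Delta\mathbf W_i=\mathbf W_{t_{i+1}}-\mathbf W_{t_i}$, and $\mathbf P_i$ projects onto $\{\mathbf u,\mathbf n\}^\perp$. By the strong Markov property, given $\mathcal F_i$ and $Y_i$, the vector $\boldsymbol\xi_i$ is standard Gaussian in this subspace.

If $Q_i=0$, define $\mathbf v$ by (4). Otherwise, draw the probes from their conditional law given that the tangent-hyperplane answers produce $(Y_i,\boldsymbol\xi_i)$, and run the actual iteration with these probes. The run then has the correct law. Moreover,

$$\bar\delta_i:=\mathbb E[\delta_i\mid\mathcal F_i]=\frac{m_i}{Dw(\mathbf x_i)}\in\left[\frac cD,\frac{C\bar Q}D\right],\qquad\mathbb E[\delta_i^2\mid\mathcal F_i]\le C\bar\delta_i^2.\tag{18}$$

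Call iteration $i$ *good*, and denote this event by $\mathcal G_i$, if all its probes receive the tangent-hyperplane answers and

$$|Y|\le\sqrt m\ln D,\qquad\big|\|\boldsymbol\xi\|^2-D\big|\le\sqrt D\ln D,\qquad\big|\boldsymbol\xi^\top\nabla^2F\,\boldsymbol\xi-\operatorname{tr}\nabla^2F\big|\le L\sqrt D\ln D.$$

Let $\nu$ be the first $i$ such that $\mathbf x_i\notin\mathcal R^+$, or $t_i>2$, or $i\ge C_1D$, or iteration $i-1$ was not good. The constant $C_1$ is chosen in Step 4. We use (17) only for $i<\nu$. Afterwards the run continues with fresh randomness, and $t_{i+1}=t_i+1$.

**Step 2: one good iteration.** We show by induction that $0\le F(\mathbf x_i)\le C\eta$ for $i<\nu$, and compute the step on $\mathcal G_i$.

On this event, $Y^2+\|\boldsymbol\xi\|^2=D(1+O(\varepsilon))$ and $\mathbf v=\boldsymbol\xi/\sqrt D+O(\varepsilon)$. Let $G(\lambda)=F(\mathbf y(\lambda))/\|\nabla F(\mathbf x_i)\|$. Since $\mathbf y'(0)=\mathbf v$ and $\mathbf y''(0)=-2\mathbf u/d$,

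$$p:=G'(0)=\frac{Y\sin\theta}{\sqrt D}(1+O(\varepsilon)),\qquad G''(\lambda)=-\omega+O(\varepsilon+|\lambda|).\tag{19}$$

These estimates hold for $|\lambda|\le1/(4L)$, with constants depending only on $L$. So for small $\lambda_0$ we have $G''\le-c$ on $[-\lambda_0,\lambda_0]$.

The adversarial parameters in this range therefore form an interval containing $0$. Each of them satisfies $0\le G(0)+p\lambda-c\lambda^2/2$, whence $|\lambda|\le C(|p|+\sqrt\eta)\le C\varepsilon<\lambda_0$. Thus (S) applies, and both endpoints are roots of $G$. Taylor's formula gives

$$\lambda_\pm=\frac{p\pm\sqrt{p^2+2\omega_\pm G(0)}}{\omega_\pm}\qquad\text{for some }\omega_\pm=\omega+O(\varepsilon).$$

One endpoint is $O(\sqrt\eta)$ and the other is $(2p/\omega)(1+O(\varepsilon))+O(\sqrt\eta)$. By (S), the returned parameter satisfies

$$\lambda_i=\hat\lambda_i(1+O(\varepsilon))+O(D^{-4}),\qquad\delta_i\le C\varepsilon^2.\tag{20}$$

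It is also within $\eta$ of a root. So $0\le F(\mathbf x_{i+1})\le C\eta$, with a constant that does not depend on the induction hypothesis.

Put

$$\mu_i=\lambda_i\sqrt{1-\lambda_i^2/d^2}\,\sqrt{\frac{D}{Y^2+\|\boldsymbol\xi\|^2}}.$$

This number obeys the same estimate (20) as $\lambda_i$. By (3) and (4),

$$\mathbf x_{i+1}-\mathbf x_i=\frac{\mu_i\boldsymbol\xi_i}{\sqrt D}+\frac{\mu_iY_i}{\sqrt D}\,\mathbf v^*-\frac{\lambda_i^2}{d}\,\mathbf u.\tag{21}$$

Definition (17) gives $\hat\lambda_iY_i/\sqrt D=\delta_i\,\omega/(2\sin\theta)$, whatever the law of $Y_i$. This is why the drift does not depend on the attack. We obtain

$$\mathbf x_{i+1}-\mathbf x_i=\delta_i\boldsymbol\beta(\mathbf x_i)+\frac{\Delta\mathbf W_i}{\sqrt D}-\frac{(\mathbf I-\mathbf P_i)\Delta\mathbf W_i}{\sqrt D}+\mathbf e_i+O(\varepsilon\delta_i+D^{-4}),\tag{22}$$

where $\mathbf e_i=\mathbb 1_{\mathcal G_i}(\mu_i-\hat\lambda_i)\boldsymbol\xi_i/\sqrt D$.

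**Step 3: the errors.** Let $i<\nu$. If $\|\mathbf z_q\|^2\le4D$, then

$$\frac{F(\mathbf x_i+\sigma\mathbf z_q)}{\sigma\|\nabla F\|}=\mathbf n^\top\mathbf z_q+O(\eta/\sigma+\sigma D)=\mathbf n^\top\mathbf z_q+O(D^{-3}).$$

The variance of $\mathbf n^\top\mathbf z_q$ is at least $s\ge c$. So each answer differs from the tangent one with probability $O(D^{-3})$.

The other conditions in $\mathcal G_i$ fail with probability $O(e^{-c\ln^2D})$. For $Y$, this follows from the moment bound of Prop. 1. For $\boldsymbol\xi$, we use the Hanson–Wright inequality [15]: if $\mathbf B$ is symmetric with $\|\mathbf B\|\le1$, then

$$\mathbb P\big(|\boldsymbol\xi^\top\mathbf B\boldsymbol\xi-\operatorname{tr}\mathbf P_i\mathbf B|>y\big)\le2e^{-c\min(y^2/D,\,y)},$$

and here $|\operatorname{tr}\mathbf P_i\mathbf B-\operatorname{tr}\mathbf B|\le2$. Consequently all iterations before $\nu$ are good, except with probability $O(\bar Q/D^2)$. The tail bound for $Y$ also gives $\mathbb E[\max_{i<\nu}\delta_i]\le1$, so

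$$\mathbb E\sum_{i<\nu}\bar\delta_i=\mathbb E[t_\nu]\le3.\tag{23}$$

By (18) and (20), $\mathbb E[\mathbb 1_{\mathcal G_i}(\mu_i-\hat\lambda_i)^2\mid\mathcal F_i]\le C\varepsilon^2\bar\delta_i$. The component of $\boldsymbol\xi_i$ along any fixed unit vector has variance at most $1$. The Cauchy–Schwarz inequality and the bound $\|\boldsymbol\xi_i\|^2\le2D$ on $\mathcal G_i$ therefore give

$$\big\|\mathbb E[\mathbf e_i\mid\mathcal F_i]\big\|\le C\varepsilon\sqrt{\bar\delta_i/D}\le C\varepsilon\bar\delta_i,\qquad\mathbb E[\|\mathbf e_i\|^2\mid\mathcal F_i]\le C\varepsilon^2\bar\delta_i.\tag{24}$$

Write $\gamma_i=\gamma(Q_i,s(\mathbf x_i))$ and $w_i=w(\mathbf x_i)$. Consider the four martingales, stopped at $\nu$, with increments

$$\delta_i-\bar\delta_i,\qquad\frac{\gamma_iw_i}{k}(\delta_i-\bar\delta_i),\qquad\frac{(\mathbf I-\mathbf P_i)\Delta\mathbf W_i}{\sqrt D},\qquad\mathbf e_i-\mathbb E[\mathbf e_i\mid\mathcal F_i].$$

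Each increment has conditional second moment at most $C\varepsilon^2\bar\delta_i$. This follows from (15), (18), (24) and the fact that $\mathbf I-\mathbf P_i$ has rank $2$.

Let $\Xi$ be $\varepsilon$ plus the sum of the maximal norms of these martingales. Doob's inequality and (23) give $\mathbb E[\Xi^2]\le C\varepsilon^2$.

**Step 4: the path.** Let $\mathcal A$ be the event that all iterations before $\nu$ are good, that $\Xi\le c_0$, and that (16) holds for $h=C\varepsilon^2$ and for $h=c_1$. Here $c_0$ and $c_1$ are small constants. Then $\mathbb P(\mathcal A^c)\le C\varepsilon^2$. We work on $\mathcal A$.

We have $t_\nu\le3$ and $\sum_{i<\nu}\bar\delta_i\le t_\nu+\Xi\le4$. By (18), $\nu\le4D/c$. Choose $C_1>4/c$, so that the cap $C_1D$ is not reached.

Sum (22) and subtract the integral form of (6). Using (16) on each interval $[t_i,t_{i+1}]$, we get for $n\le\nu$

$$\|\mathbf x_n-\mathbf X_{t_n}\|\le C\sum_{i<n}\delta_i\|\mathbf x_i-\mathbf X_{t_i}\|+C\Xi.$$

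The discrete Gronwall lemma, together with (3) and (20), yields

$$\|\mathbf x_n-\mathbf X_{t_n}\|\le C\Xi,\qquad1-\|\mathbf x_n\|^2=\sum_{i<n}\lambda_i^2=t_n+O(\varepsilon).\tag{25}$$

Either $t_\nu>2$ or $\mathbf x_\nu\notin\mathcal R^+$. In the second case, $\mathbf X_{t_\nu}$ is at distance at least $r/2$ from $\mathcal R$, provided $c_0$ is small. Since $\mathbf X_t\in\mathcal R$ for $t\le T$, (16) with $h=c_1$ small gives $t_\nu\ge T+c_1$. This inequality holds in the first case too.

Part (a) now follows from (16) and (25), with error $C\Xi$.

**Step 5: the query count.** Fix $t\le T$, and let $n$ be the first index with $\|\mathbf x_n\|^2\le1-t$. By (20), (25) and $t_\nu\ge T+c_1$, we have $n\le\nu$ and $|t_n-t|\le C\varepsilon$.

By (5) and (18), $Q_i+k=D\gamma_iw_i\bar\delta_i$. Therefore

$$\frac{N(t)}D=\sum_{i<n}\gamma_iw_i\delta_i+O(k\Xi)=\int_0^{t_n}\gamma(Q_{t'},s_{t'})\,w(\mathbf X_{t'})\,\mathrm dt'+O(k\Xi).$$

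The first equality uses the second martingale. The second uses (15), (16) and (25). Replacing $t_n$ by $t$ changes the integral by $O(k\varepsilon)$.

Take $\mathcal E=\min(1,C\Xi)$ on $\mathcal A$, and $\mathcal E=1$ elsewhere. ∎

## Proof of Propositions 3 and 4

Since $k\varepsilon\to0$, we have $k\mathcal E\to0$ in probability. The cost of `SurFree` and formulas (9) and (11) follow from (8).

For $Q\ge1$, the inequality $Q+k<k(1+bs)$ is equivalent to $Q(2ks-\pi)>2ks$. This proves (i). Setting $s=1$ gives the threshold of Prop. 4.

For $Q\ge1$, the price of `CGBA` is

$$\gamma(Q,s)=\frac{Q+k}{(2s/\pi)\,Q+(1-2s/\pi)}.$$

It lies between $\pi/(2s)$ and $k/(1-2s/\pi)$. Since $\gamma(0,s)=k$, we always have $\gamma\ge\min(k,\pi/(2s))$, which proves (10).

Conversely, $\gamma(\bar Q,s)\le(1+k/\bar Q)\,\pi/(2s)$. By (15) and Prop. 2(a), the switching schedule satisfies

$$\gamma(Q_t,s_t)\le\min\left(k,\frac{\pi}{2s_t}\right)+O\left(\frac{k}{\bar Q}+k\mathcal E\right).$$

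This proves (ii). The price of `CGBA⊥` is $\pi/2+O(k/Q)$, and $\pi/2\le\min(k,\pi/(2s))$. This completes the proof of Prop. 4.

For (iii), note that $\int s\,\mathrm d\tau=J(t)$. The arithmetic-geometric mean inequality gives $k-\pi/(2s)\le k^2s/(2\pi)$. With (10), this bounds the saving. Finally, by Jensen's inequality,

$$\int\frac{\mathrm d\tau}{1+bs}\ge\frac{\tau}{1+bJ/\tau}.$$

The right side exceeds $k\tau/(Q+k)$ when $\tau>kJb/Q$, and $b/Q<2/\pi$. ∎

## Proof of Proposition 5

We keep the notation of the proof of Prop. 2, with $\bar Q=1$ and $Y_i\sim\mathcal N(0,1)$. Constants may also depend on $\Lambda$. Put $\varepsilon'=\ln^2D/\sqrt D$ and

$$U_i=DF(\mathbf x_i)\ge0,\qquad\Gamma_i=\|\nabla F\|\left(\ell\sin\theta\,Y_i-\frac{\ell^2\omega}{2}\right).$$

In (17), replace the definition of $\hat\lambda_i$ by

$$\hat\lambda_i=\frac{\ell}{\sqrt D}\,\mathbb 1\{U_i+\Gamma_i\ge0\}.$$

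When $\hat\lambda_i=0$, draw $\boldsymbol\xi_i$ with fresh randomness. Good iterations and $\nu$ are defined as before, and all iterations before $\nu$ are good with probability tending to $1$.

The actual chord $\lambda_i$ is $\ell/\sqrt D$ if the move is accepted, and $0$ otherwise. On $\mathcal G_i$, (19) gives

$$DF\big(\mathbf y(\ell/\sqrt D)\big)=U_i+\Gamma_i+O(\varepsilon').\tag{26}$$

Given $\mathcal F_i$, the variable $\Gamma_i$ is Gaussian, with mean in $[-C,-c]$ and variance in $[c,C]$.

**Step 1: the iterates stay near the boundary.** On $\mathcal G_i$, for $0<c_2\le1$ and large $D$,

$$e^{c_2U_{i+1}}\le e^{c_2U_i}\left(e^{c_2\Gamma_i+C\varepsilon'}+\mathbb 1\{\Gamma_i<1-U_i\}\right).$$

Fix $c_2$ small. The conditional expectation of the bracket is always bounded, and it is at most $1-c$ when $U_i$ exceeds a constant.

Let $\mathcal B_i$ be the event that $i\le\nu$ and that all earlier iterations were good. Then

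$$\mathbb E[e^{c_2U_{i+1}};\mathcal B_{i+1}]\le(1-c)\,\mathbb E[e^{c_2U_i};\mathcal B_i]+C.$$

Since $U_0=0$, it follows that

$$\sup_i\mathbb E[e^{c_2U_i};\mathcal B_i]\le C.\tag{27}$$

By a union bound, $\max_{i\le\nu}F(\mathbf x_i)\le C\ln D/D$ with probability tending to $1$.

**Step 2: an auxiliary chain.** For $a>0$, consider the chain on $[0,\infty)$ that proposes $S'=S+aY-a^2/2$, with $Y\sim\mathcal N(0,1)$, and accepts if $S'\ge0$.

Its proposal density $q$ satisfies $e^{-S}q(S,S')=e^{-S'}q(S',S)$. The standard exponential law is therefore stationary. The stationary chain is ergodic because $q>0$. Its acceptance probability is

$$\mathbb E\min\big(1,e^{aY-a^2/2}\big)=2\Phi(-a/2).$$

From any starting point, a move is eventually accepted, and the state then has a density. By Birkhoff's theorem, the acceptance frequency over $M$ steps converges to $2\Phi(-a/2)$ from every starting point.

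Let $\rho_M(a,S)$ be the expected absolute difference between this frequency and its limit. It tends to $0$ as $M\to\infty$. It is continuous in $(a,S)$, because almost surely no proposal equals $0$.

Fix $\chi>0$ and a compact set of pairs $(a,S)$. A finite cover then provides a bounded measurable function $M(a,S)$ such that $\rho_{M(a,S)}(a,S)<\chi$ on that set.

**Step 3: acceptance frequency in a round.** Consider a round that starts before $\nu$. During it, the iterate moves by at most $\Lambda K/\sqrt D=O(D^{-1/4})$. With coefficients frozen at the start of the round, set

$$a=\frac{\ell\omega}{\sin\theta},\qquad S_i=\frac{\omega\,U_i}{s\|\nabla F\|}.$$

The number $a$ lies in a fixed compact subset of $(0,\infty)$. By (26), on good iterations the proposed value of $S$ is $S_i+aY_i-a^2/2+O(D^{-1/4}\ln D)$.

Fix $\chi>0$. By (27), choose $S_{\max}$ such that $\mathbb P(S_i>S_{\max},\,i<\nu)\le\chi$ for all $i$. Cut the round into consecutive blocks. A block starting at $i$ has length $M(a,S_i)$ if $S_i\le S_{\max}$, and length $1$ otherwise.

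In a block of the first kind, drive the auxiliary chain from $S_i$ with the same variables $Y$. As long as the decisions agree, the two states differ by $o(1)$. Since $Y$ has a bounded density and the block has bounded length, the probability of a disagreement on good iterations before $\nu$ is $o(1)$.

The blocks of the second kind before $\nu$ have expected total length at most $\chi K$. The last incomplete block has length $o(K)$. Summing over the blocks gives

$$\mathbb E\big[\,|f-2\Phi(-a/2)|\,;\ \text{the round ends before }\nu\big]\le2\chi+o(1).$$

As $\chi$ is arbitrary, the left side tends to $0$, uniformly over the rounds.

It follows that $\hat a=a+o(1)$ in probability. The updated $\ell$ is thus $a_*\sin\theta/\omega+o(1)$, provided $\Lambda$ is so large that $[1/\Lambda,\Lambda]$ contains $a_*\sin\theta/\omega$ throughout $\mathcal R^+$. Hence every round after the first has $a=a_*+o(1)$ in probability.

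Since $w\ell^2=a^2/4$, such a round, if completed before $\nu$, contributes

$$\frac KD\left(\frac{fa^2}{4}+o(1)\right)=\frac KD\left(\frac1{k_*}+o(1)\right)$$

to $\sum_iw_i\lambda_i^2$. The $o(1)$ terms are bounded and tend to $0$ in mean, uniformly over the $O(D/K)$ rounds. Therefore

$$\max_{n\le\nu}\left|\sum_{i<n}w_i\lambda_i^2-\frac{n}{k_*D}\right|\to0\quad\text{in probability}.\tag{28}$$

Because $\sum_i\lambda_i^2\le1$ and $w_i\le C$, the cap $C_1D$ is reached with probability tending to $0$ when $C_1$ is large.

**Step 4: the path.** By (26), $\mathbb P(\lambda_i\ne\hat\lambda_i,\ \mathcal G_i\mid\mathcal F_i)\le C\varepsilon'$. Also $\mu_i=\lambda_i(1+O(\varepsilon))$ on $\mathcal G_i$. Hence

$$\mathbb E\Big[\mathbb 1_{\mathcal G_i}\big((\mu_i-\hat\lambda_i)^2+|\lambda_i^2-\delta_i|\big)\,\Big|\,\mathcal F_i\Big]\le\frac{C\varepsilon'}{D}.\tag{29}$$

Use (26) to eliminate $\mu_iY_i/\sqrt D$ from (21). With $\mathbf g=\mathbf v^*/(\|\nabla F\|\sin\theta)$, we get on $\mathcal G_i$, whether the move is accepted or not,

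$$\mathbf x_{i+1}-\mathbf x_i=\lambda_i^2\boldsymbol\beta(\mathbf x_i)+\frac{\mathbf P_i\Delta\mathbf W_i}{\sqrt D}+\mathbf e_i+\big(F(\mathbf x_{i+1})-F(\mathbf x_i)\big)\mathbf g(\mathbf x_i)+O(\varepsilon'/D).$$

Compare this with the Euler step $\delta_i\boldsymbol\beta(\mathbf x_i)+\Delta\mathbf W_i/\sqrt D$. The partial sums of the differences, up to $\nu=O(D)$, tend to $0$ uniformly in probability, for the following reasons.

- By (29), $\sum_{i<\nu}|\lambda_i^2-\delta_i|\to0$.
- The martingale with increments $(\mathbf I-\mathbf P_i)\Delta\mathbf W_i/\sqrt D$ has second moment $O(1/D)$.
- As in (24), (29) bounds the conditional mean of $\mathbf e_i$ by $C\sqrt{\varepsilon'}/D$ and its conditional second moment by $C\varepsilon'/D$. Doob's inequality then applies.
- The field $\mathbf g$ is bounded and Lipschitz. Summation by parts and Step 1 bound the contribution of the term in $\mathbf g$ by
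$$C\max_{i\le\nu}F(\mathbf x_i)\Big(1+\sum_{i<\nu}|\lambda_i|\Big)=O\big(\ln D/\sqrt D\big).$$

The Gronwall argument of Prop. 2 now gives (25) with errors tending to $0$ in probability. It also gives $t_\nu\ge T+c_1$ with probability tending to $1$, and hence part (a).

Finally, for $n=N(t)$ we have $t_n=t+o(1)$ and $\sum_{i<n}w_i\lambda_i^2=\tau(t)+o(1)$, uniformly in $t\le T$. Equation (28) concludes the proof. ∎

## Proof of Proposition 6

On a hyperplane, Prop. 1 applies exactly. The next iterate is the closest boundary point in the search plane. So $\cos^2\theta(i+1)$ is the squared norm of the projection of $\mathbf n$ onto that plane, as in [1, Prop. 3]:

$$\cos^2\theta(i+1)=\cos^2\theta(i)+\sin^2\theta(i)\,(\mathbf v^\top\mathbf v^*)^2.$$

With $y_i=1/\sin^2\theta(i)$ and (4), this reads $y_{i+1}=y_i\,(1+Y_i^2/\|\boldsymbol\xi_i\|^2)$. We have $\mathbb E\|\boldsymbol\xi_i\|^{-2}=1/(D-4)$ and $m_i=1+b/y_i$. Hence

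$$\mathbb E[y_{i+1}+b\mid\mathcal F_i]=(y_i+b)\left(1+\frac1{D-4}\right),$$

which proves (13).

For fixed $Q$, we have $\mathbb E[Y_i^4/\|\boldsymbol\xi_i\|^4\mid\mathcal F_i]=O(D^{-2})$. Thus $\mathbb E[y_{i+1}^2]\le(1+O(1/D))\,\mathbb E[y_i^2]$, and $\mathbb E[y_i^2]$ stays bounded for $i=O(D)$.

The martingale $(y_i+b)(1+1/(D-4))^{-i}$ therefore has increments of variance $O(D^{-2})$. Its variance at $i=\lfloor\alpha D/(Q+k)\rfloor$ is $O(1/D)$, which proves (14). Since $d^2=d^{\star2}/(1-\sin^2\theta)\le1$, the expectation of $d^2$ converges as well.

By (14), `CGBA` has the smaller limit if and only if

$$\frac{e^{\alpha/k}-1}{e^{\alpha/(Q+k)}-1}<1+bs_0.$$

The left side is the slope of the chord of the strictly convex function $y\mapsto y^{1+Q/k}$ between $1$ and $e^{\alpha/(Q+k)}$. It increases strictly from $1+Q/k$ to $\infty$ as $\alpha$ goes from $0$ to $\infty$. Finally, $bs_0>Q/k$ is equivalent to $Q(2ks_0-\pi)>2ks_0$. This gives the two cases. ∎
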